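# Greedy and Random Broyden's Methods from a Bad Initial Matrix: Dimension-Free Convergence and Exponential Blow-Up

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether the greedy and random Broyden's methods can be started from a multiple of the identity, far from the true Jacobian. The answer depends on the update directions, even among distributions that the existing analysis treats alike. With coordinate directions and a strongly monotone Jacobian, both methods converge superlinearly from a ball whose radius does not depend on the dimension $n$. With Gaussian directions, we determine the exact limiting error curve for the equation $x=0$ and the initial matrix $sI$. The error is amplified by $e^{\Omega(n)}$ once $s$ exceeds a sharp threshold $s_*\in(4.69,5)$, and the approximate Jacobians become asymptotically singular at a second threshold, $1+e^2$.

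## 1 Introduction

We study the system $F(x)=0$, where $F:\mathbb R^n\to\mathbb R^n$ has Jacobian $J$ and a root $x^*$. Ye, Lin and Zhang [1] proposed the following variant of Broyden's method [2], in which $u_k$ is a unit vector:

$$x_{k+1}=x_k-B_k^{-1}F(x_k),\qquad B_{k+1}=B_k+\big(J(x_{k+1})-B_k\big)u_ku_k^\top. \tag{1}$$

Their greedy method takes the coordinate vector maximizing $\|(B_k-J(x_{k+1}))u\|$. Their random method takes a uniformly random coordinate vector, and they observe that any isotropic distribution, such as a normalized Gaussian, gives the same expected progress. They prove superlinear rates of the form $(1-1/n)^{k(k-1)/4}$ when $x_0$ is close to $x^*$ and $B_0$ is close to $J(x_0)$.

The experiments in [1] go beyond this theory. Both methods also succeed from the "bad initial" matrices $LI$ and $10I$, where $L$ is a smoothness constant. It is natural to ask why such a start works, and whether it works for every isotropic distribution. Our contributions are the following.

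1. For coordinate directions and a strongly monotone Jacobian, we remove the need for an accurate $B_0$. Every selection rule converges from $B_0=sI$, $s\ge L$, in an explicit dimension-free ball.
2. For Gaussian directions and $F(x)=x$, we compute the limit of $n^{-1}\ln(\|x_k\|/\|x_0\|)$ as an explicit function of $k/n$.
3. We deduce two sharp thresholds in $s$. For example, from $B_0=6I$ coordinate directions reduce the error at every step, whereas Gaussian directions multiply it by more than $e^{0.6n}$.

**Organization.** Section 2 reviews related work, and Section 3 fixes the setting. Section 4 states the results, and Section 5 derives them from lemmas proved in the appendix. Section 6 concludes.

## 2 Related Work

Local superlinear convergence of Broyden's method goes back to [3]. The explicit rates for its classical [4], greedy and random [1], and block [5] versions all assume an accurate initial Jacobian. Gower and Richtárik [6] analyzed randomized updates of a matrix toward a fixed target, which does not control the iterates $x_k$.

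For convex minimization, the greedy and random symmetric updates of [7, 8] can start from $LI$, and the random ones allow Gaussian directions. They keep the approximation above the Hessian in the positive semidefinite order, a property that (1) lacks. Liu and Luo [9] recently identified the accurate initial Jacobian as a main limitation for equations. They avoid it with a different method, which applies symmetric updates to the Gram matrix of $J$. We keep (1) unchanged.

Our Gaussian analysis borrows two ideas from random matrix theory. We follow a resolvent along random characteristics, as von Soosten and Warzel do for Wigner matrices [10]. We also locate a spectral boundary through the lifetime of a characteristic, as Driver, Hall and Kemp do for free multiplicative Brownian motion [11]; see also [12]. The function $\ln|w|^2/(|w|^2-1)$ already appears in [11]. The further difficulty here is to bound from below a product of $\Theta(n)$ dependent, non-normal matrices.

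## 3 Preliminaries

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $J_*=J(x^*)$ and $r_k=\|x_k-x^*\|$. For an $n\times n$ matrix, $\tau(X)=\operatorname{tr}(X)/n$ and $\|X\|_\tau=\|X\|_F/\sqrt n$. *Gaussian directions* are independent and uniform on the unit sphere. The $\sigma$-field $\mathcal F_k$ is generated by $u_0,\dots,u_{k-1}$, and $\mathbb E_k$ is the corresponding conditional expectation. Note that $x_{k+1}$ is $\mathcal F_k$-measurable.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-D})$ for every $D$. The constants $c,C>0$ do not depend on $n$, and $\epsilon=1/100$.

### 3.2 Two Assumptions

**Assumption 1.** $\|J(x)-J_*\|\le M\|x-x^*\|$ for all $x$.

This is the smoothness assumption of [1]. It implies $\|F(x)-J_*(x-x^*)\|\le\frac M2\|x-x^*\|^2$.

**Assumption 2.** There are $0<\mu\le L$ such that $v^\top J_*v\ge\mu\|v\|^2$ and $v^\top J_*v\ge\|J_*v\|^2/L$ for all $v$.

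For symmetric $J_*$ this says $\mu I\preceq J_*\preceq LI$. In general, the first inequality implies the second with $L=\|J_*\|^2/\mu$.

### 3.3 Broyden's Update

Let $F(x)=A(x-x^*)$ with $A$ nonsingular. Then (1) gives

$$B_k-A=(B_0-A)Q_k,\qquad Q_k=P_0P_1\cdots P_{k-1},\qquad P_j=I-u_ju_j^\top .$$

Suppose $B_0=sA$, and put $a=s-1$. Then $x_{k+1}-x^*=G_k(x_k-x^*)$, where

$$H_k=B_k^{-1}A=(I+aQ_k)^{-1},\qquad G_k=I-H_k .$$

The iteration is therefore the same for every $A$. The Sherman–Morrison formula gives

$$H_{k+1}=H_k+\frac{(I-H_k)u_ku_k^\top H_k}{u_k^\top H_ku_k}, \tag{2}$$

and the same holds with any complex number in place of $a$. For Gaussian directions and $s>1$, all $B_k$ are almost surely nonsingular. Indeed, the determinant is analytic in the directions and is nonzero when they coincide.

## 4 Greedy and Random Broyden's Methods from a Bad Initial Matrix

### 4.1 Motivation

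A coordinate update overwrites one column and leaves the others alone. Starting from $sI$, the method thus performs a Newton solve on the refreshed coordinates and a short gradient-type step on the rest. This structure supplies a decreasing potential.

Gaussian directions are not orthogonal, so $Q_k$ is a non-normal contraction and no longer a projection. An eigenvalue $z$ of $Q_k$ with $\operatorname{Re}z<-1/(2a)$ gives an eigenvalue $az/(1+az)$ of $G_k$ outside the unit disc. This suggests that the iterates can grow while $\|B_k-A\|_F$ decreases.

### 4.2 Main Results

**Theorem 4.1.** *Let Assumptions 1 and 2 hold, let $B_0=sI$ with $s\ge L$, and suppose*

$$Mr_0\le\frac{\mu}{100}\sqrt{\frac{\mu}{s}} .$$

*For every choice of coordinate directions, all $B_k$ are nonsingular and*

$$r_k^2\le\frac{5s}{\mu}\Big(1-\frac{\mu}{2s}\Big)^kr_0^2. \tag{3}$$

*For the greedy or uniformly random choice, put $q=(1-\min\{\frac1n,\frac\mu{2s}\})^{1/2}$. Then*

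$$\mathbb E\|B_k-J(x_k)\|_F\le\sqrt n\,(2s+k\mu)\,q^k, \tag{4}$$

*and almost surely $B_k\to J_*$ and $x_k\to x^*$ superlinearly.*

To describe Gaussian directions, define $R=R(t)>0$, $\alpha$ and $\beta$ for $t>0$ by

$$t=\frac{2\ln R}{R^2-1},\qquad \alpha(t)=R^{\frac{R+1}{R-1}},\qquad \beta(t)=R^{\frac{R-1}{R+1}} .$$

By continuity, $R(1)=\beta(1)=1$ and $\alpha(1)=e^2$, and we set $R(0)=\alpha(0)=\infty$. The function $R$ is decreasing and $\beta\ge1$. Since $\ln\alpha=\ln R\,\coth(\frac12\ln R)$, the function $\alpha$ decreases on $(0,1]$ and increases afterwards.

For $s>1$ and $a=s-1$, let $t_s=\inf\{t:\alpha(t)\le a\}$. Thus $t_s=\infty$ exactly when $s<1+e^2$. For $0\le t<t_s$, set

$$\rho_s(t)=\begin{cases}a/\min\{\alpha(t)-a,\ 1+a\},&t\le1,\\ a/\min\{\alpha(t)-a,\ \beta(t)+a\},&t\ge1,\end{cases}\qquad \Phi_s(t)=\int_0^t\ln\rho_s(t')\,dt'.$$

**Theorem 4.2.** *Fix $s>1$ and $T<t_s$. Let $F(x)=A(x-x^*)$ with $A$ nonsingular, $B_0=sA$ and $x_0\ne x^*$. With Gaussian directions,*

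$$\max_{k\le Tn}\Big|\frac1n\ln\frac{r_k}{r_0}-\Phi_s(k/n)\Big|\longrightarrow0\quad\text{in probability as }n\to\infty .$$

**Theorem 4.3.** *There is a constant $s_*\in[1+e^2/2,\,5)$ such that the following hold in the same setting.*

1. *If $1<s<s_*$ and $\delta>0$, then with probability tending to one, $r_k\le e^{\delta n}r_0$ for all $k$ and $r_k<r_0$ for all $k\ge\delta n$.*
2. *If $s>s_*$, there are $c,t>0$ such that $r_{\lfloor tn\rfloor}\ge e^{cn}r_0$ with probability tending to one. For $s=6$ one may take $c=0.6$.*
3. *The quantity $\sup_k\|B_k^{-1}A\|_\tau$ is bounded in probability if $s<1+e^2$, and tends to infinity in probability if $s\ge1+e^2$.*

**Remark 4.4.** The blow-up also occurs with the exact smoothness constant. Take $A=\operatorname{diag}(s,1,\dots,1)$ and $B_0=LI$, where $L=s$. Then $A^{-1}B_k=I+a(I-e_1e_1^\top)Q_k$. This is the process above, shifted by one step and with first direction $e_1$. By rotational invariance, Theorems 4.2 and 4.3 hold for it when $x_0-x^*$ is uniform on a sphere. So condition number $5$ suffices.

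### 4.3 Comparison of Rates

By (3), (4) and Markov's inequality, the initial condition of [1] holds with probability $1-\delta$ after $O\big((n+s/\mu)\ln(ns/(\mu\delta))\big)$ steps. The superlinear rates of [1] apply from then on.

For symmetric $J_*$, $s=L$ and $\kappa=L/\mu$, Theorem 4.1 has a radius of order $\mu/(M\sqrt\kappa)$ and a linear factor at most $1-1/(4\kappa)$. The corresponding quantities in [9, Theorem 15] are $\mu/(M\kappa^3)$ and $1-1/(2\kappa^2)$. However, [9] needs no monotonicity.

For $s<1+e^2$ we have $\Phi_s(t)=-t^2/4+O(t)$ as $t\to\infty$. The Gaussian method thus eventually has exactly the exponent $-k^2/(4n)$ of [1], but for $s>s_*$ only after an exponentially large excursion. If a nonlinear map agrees with $F$ on the unit ball around $x^*$, the iterates leave that ball with probability tending to one whenever $r_0>e^{-cn}$.

## 5 Analysis

We begin with the potential for coordinate directions.

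**Lemma 5.1.** *Let Assumption 2 hold, let $s\ge L$, and let $\Pi$ be an orthogonal projection. Put $\Psi(v)=\|\Pi v\|^2+\frac\mu{4s}\|v\|^2$. If*

$$\big(J_*(I-\Pi)+s\Pi\big)(v_+-v)+J_*v=h,\qquad\|h\|\le\tfrac\mu{21}(\|v\|+\|v_+\|),$$

*then $\Psi(v_+)\le\Psi(v)-\frac\mu s\big(\frac12\|\Pi v\|^2+\frac18\|v\|^2\big)\le(1-\frac\mu{2s})\Psi(v)$.*

**Proof of Theorem 4.1.** Let $\Pi_k$ project onto the coordinates not among $u_0,\dots,u_{k-1}$, and let $\Psi_k$ be the corresponding potential of $x_k-x^*$. Then

$$B_k=J_*(I-\Pi_k)+s\Pi_k+\Delta_k,$$

where the nonzero columns of $\Delta_k$ are columns of $J(x_j)-J_*$ for distinct $j\le k$. We prove by induction that

$$\Psi_k+\frac\mu{8s}\sum_{j<k}r_j^2\le\Psi_0\le\frac54r_0^2 .$$

This inequality gives $\sum_{j\le k}r_j^2\le10sr_0^2/\mu$. Hence $\|\Delta_k\|_F$ and $Mr_k$ are at most $\sqrt{10}\,\mu/100<2\mu/63$.

If $B_kd=0$, Lemma 5.1 with $v=0$, $v_+=d$ and $h=-\Delta_kd$ gives $d=0$. So $B_k$ is nonsingular. Next take $v=x_k-x^*$ and $v_+=x_{k+1}-x^*$. The hypothesis of the lemma holds with $h=-\Delta_k(v_+-v)-(F(x_k)-J_*v)$. Since $\Pi_{k+1}\preceq\Pi_k$, the induction continues, and $\Psi_{k+1}\le(1-\frac\mu{2s})\Psi_k$. This proves (3).

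Let $\sigma_k=\|B_k-J(x_k)\|_F$. The update erases a largest or a uniformly random column of $B_k-J(x_{k+1})$. As in [1], and then by (3),

$$\mathbb E_k\sigma_{k+1}\le\sqrt{1-1/n}\,\big(\sigma_k+\sqrt nM(r_k+r_{k+1})\big)\le q(\sigma_k+\sqrt n\mu q^k).$$

With $\sigma_0\le2s\sqrt n$, this proves (4). The bound is summable, so $B_k\to J_*$ almost surely. Finally, $r_{k+1}\le\|B_k^{-1}\|(\|B_k-J_*\|+Mr_k/2)r_k=o(r_k)$. ∎

From now on the directions are Gaussian, and we take $A=I$ and $x^*=0$. Define

$$\psi_t(w)=we^{t(1+w)},\qquad\Omega_t=\psi_t(\{|w|<R(t)\}),\qquad y_t(\xi)=\frac{1-\xi}{1-\xi e^{t(1-\xi)}}=\sum_{m\ge0}c_m(t)\xi^m .$$

**Lemma 5.2.** *Let $t>0$.*

*(a) The map $\psi_t$ is univalent on $|w|<R(t)$. If $0<a<\alpha(t)$, then $a=\psi_t(w_t)$ for some $w_t\in(0,R(t))$, and $\operatorname{dist}(a,\partial\Omega_t)=\min\{\alpha(t)-a,\beta(t)+a\}$.*

*(b) The function $y_t$ is analytic on $|\xi|<R(t)^2$, with $\partial_ty=y(y+\xi-1)$ and $y_0=1$. Moreover $c_m(t)\ge cR(t)^{-2m}$, uniformly for $t$ in compact subsets of $(0,\infty)$.*

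The next lemma describes the resolvent of $Q_k$.

**Lemma 5.3.** *Fix $T,\bar R>0$ and $0<\eta<R(T)$, and let $W_k=\{|w|\le\min(\bar R,R(k/n)-\eta)\}$. W.o.p., for all $k\le Tn$, the function*

$$Y_k(w)=(1+w)\big(I+\psi_{k/n}(w)Q_k\big)^{-1}$$

*extends analytically to $W_k$, and for all $w,w'\in W_k$,*

$$\|Y_k(w)\|\le Cn^\epsilon,\qquad\big|\tau\big(Y_k(w)Y_k(w')^*\big)-y_{k/n}(w\bar w')\big|\le n^{-1/3}.$$

It follows that polynomials in $G_k$ of logarithmic degree act strongly in many directions.

**Lemma 5.4.** *Fix $\Lambda>0$ and a compact interval $\mathcal I\subset(0,t_s)$. W.o.p., for all $t=k/n\in\mathcal I$ and all polynomials $p$ of degree at most $\Lambda\ln n$,*

$$\max\Big\{\|p(G_k)\|,\ \max_{\omega\in\partial\Omega_t}\Big|p\Big(\frac a{a-\omega}\Big)\Big|\Big\}\le n^{1/10}\|p(G_k)\|_\tau .$$

These estimates give both bounds on the iterates. For the lower bound, the idea is that each fresh direction excites the fastest modes, and later directions cannot cancel it.

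**Lemma 5.5.** *Let $\mathcal I\subset[0,t_s)$ be a compact interval and $\theta>\max_{\mathcal I}\rho_s$. W.o.p., $\|G_k\|\le Cn^\epsilon$ and $r_{k'}\le n\theta^{k'-k}r_k$ for all $k\le k'$ in $n\mathcal I$.*

**Lemma 5.6.** *Let $\mathcal I\subset(0,t_s)$ be a compact interval, $\hat\rho(t)=a/\operatorname{dist}(a,\partial\Omega_t)$ and $0<\theta<\min_{\mathcal I}\hat\rho$. With probability tending to one, $r_{k'}\ge e^{-C\ln^2n}\theta^{k'-k}r_k$ for all $k\le k'$ in $n\mathcal I$.*

**Proof of Theorem 4.2.** Cover $[0,T]$ by finitely many overlapping intervals on which the continuous function $\ln\rho_s$ varies by less than $\delta$. Applying Lemma 5.5 successively on them, and letting $\delta\to0$, gives the upper bound.

For the lower bound, let $t'=\min\{1,\inf\{t:\alpha(t)\le2a+1\}\}$. Then $\rho_s=a/s$ on $[0,t']$, and $\rho_s=\hat\rho$ on $[t',t_s)$ by Lemma 5.2(a).

Let $v$ be a unit vector orthogonal to $u_0,\dots,u_{n-2}$. Then $v^\top Q_k=v^\top$ for $k<n$, so $v^\top x_k=(a/s)^kv^\top x_0$ for $k\le n$. The line spanned by $v$ is uniformly distributed, so $|v^\top x_0|\ge r_0/n$ with probability tending to one. This gives the lower bound up to time $t'n$. Lemma 5.6, applied on short intervals, gives it afterwards. ∎

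**Proof of Theorem 4.3.** *Late steps.* For a fixed unit vector $v$, the quantity $\|Q_k^\top v\|^2$ has the law of $\prod_{i<k}(1-\xi_i^2)$, where the $\xi_i$ are independent copies of one coordinate of $u_0$. The Paley–Zygmund inequality gives $\mathbb P(\xi_i^2\ge\frac1{2n})\ge\frac1{12}$. By Chernoff's bound, the product is at most $e^{-k/(48n)}$ except with probability $e^{-k/96}$.

Take a union bound over a $\frac12$-net of $5^n$ unit vectors, and note that $\|Q_k\|$ is nonincreasing. For a large constant $T$, w.o.p. $\|Q_k\|\le1/(3a)$ for all $k\ge Tn$. Hence

$$\|G_k\|\le\tfrac12\quad\text{for all }k\ge Tn. \tag{5}$$

*Parts 1 and 2.* For $s<1+e^2$ and $t>0$, the value $\Phi_s(t)$ is continuous and strictly increasing in $s$. Let $s_*$ be the infimum of those $s$ for which $\sup_t\Phi_s(t)>0$. If $a\le e^2/2$ then $\rho_s\le1$, so $s_*\ge1+e^2/2$.

For $R>1$, the set $\{t:\alpha(t)\le R^{(R+1)/(R-1)}\}$ is an interval of length $2\ln R$. The values $R=2,\frac53,\frac54$ give $\alpha\le8$, $7.72$ and $7.46$ respectively. The first interval is $[\frac23\ln2,\frac83\ln2]$. Using also $\rho_s\ge a/s$, we obtain

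$$\Phi_5(\tfrac83\ln2)\ge-\tfrac23\ln2\ln\tfrac54+2\ln\tfrac43\ln\tfrac4{3.72}+2\ln\tfrac54\ln\tfrac4{3.46}>0.003,$$

$$\Phi_6(\tfrac83\ln2)\ge-\tfrac23\ln2\ln\tfrac65+2\ln2\ln\tfrac53>0.62 .$$

Thus $s_*<5$. For $s<s_*$ we have $\Phi_s<0$ on $(0,\infty)$, so Theorem 4.2 and (5) give Part 1. Theorem 4.2 also gives Part 2 when $s<1+e^2$.

Now let $a\ge e^2$, so that $t_s\le1$, and choose $t'<t_s$ with $\alpha(t')=3a/2$. With $x=\ln R$,

$$t\alpha(t)=\frac x{\sinh x}\exp\frac{2x}{e^x-1},$$

which increases in $t\in(0,1]$. Hence $t_s\ge3t'/2$. Since $\rho_s\ge2$ on $[t',t_s)$, we get $\sup\Phi_s\ge t'\big(\frac12\ln2-\ln(1+e^{-2})\big)>0$. This completes Part 2.

*Part 3.* For $t=k/n<t_s$ we have $H_k=Y_k(w_t)/(1+w_t)$, with $0<w_t\le a$. By Lemma 5.3, $\|H_k\|_\tau^2=y_t(w_t^2)/(1+w_t)^2+o(1)$ uniformly on compact subsets of $[0,t_s)$. If $t_s=\infty$, boundedness follows from (5). Otherwise $w_t/R(t)\to1$ as $t\uparrow t_s$, and Lemma 5.2(b) gives $y_t(w_t^2)\ge c/(1-w_t^2/R(t)^2)\to\infty$. ∎

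## 6 Conclusion

Coordinate directions make a scaled identity a safe start for strongly monotone equations. Gaussian directions reduce the Jacobian error at the same expected rate, yet can amplify the error in $x$ exponentially in the dimension. Our exact curve covers $B_0=sJ_*$ on linear systems, and the example of Remark 4.4, up to time $t_s$. General pairs $(B_0,J_*)$, and the curve beyond a finite $t_s$, remain open.

## Appendix A. Auxiliary Theorems

**Lemma A.1** (standard; see [13]). *Let $u$ be uniform on the unit sphere, $X$ a fixed complex matrix and $v$ a fixed real vector.*

- *W.o.p., $|u^\top Xu-\tau(X)|\le n^{-1/2+\epsilon}\|X\|$ and $|u^\top v|\le n^{-1/2+\epsilon}\|v\|$.*
- *$\mathbb P(|u^\top v|<\delta\|v\|)\le\delta\sqrt n$.*
- *$\mathbb E\|Xu\|^p\le C_p\|X\|_\tau^p$ and $\mathbb E[\|Xu\|^2uu^\top]\preceq\frac3n\|X\|_\tau^2I$.*
- *If $k\le(1-\delta)n$, then w.o.p. the least singular value of $[u_0,\dots,u_{k-1}]$ is at least $c_\delta>0$.*

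**Lemma A.2** (noncommutative Burkholder inequality, Junge and Xu [14]). *For a random matrix $X$ and $p\ge2$, let $[X]_p=(\mathbb E\,\tau(|X|^p))^{1/p}$. Martingale differences $D_j$ satisfy, with $C_p$ depending only on $p$,*

$$\Big[\sum D_j\Big]_p\le C_p\max\Big\{\Big[\Big(\sum\mathbb E_jD_j^*D_j\Big)^{1/2}\Big]_p,\ \Big[\Big(\sum\mathbb E_jD_jD_j^*\Big)^{1/2}\Big]_p,\ \Big(\sum[D_j]_p^p\Big)^{1/p}\Big\}.$$

**Lemma A.3** (two-constants theorem with Beurling's estimate; see [15]). *For $0<\gamma'<\gamma$ and $d>0$, there is $\varkappa\in(0,1)$ with the following property. If $g$ is analytic with $|g|\le K$ on $|\zeta|<\gamma$, and $E\subset\{|\zeta|\le\gamma'\}$ is a continuum of diameter at least $d$, then $|g(0)|\le K^{1-\varkappa}\max_E|g|^\varkappa$.*

## Appendix B. Missing Proofs

### B.1 Proof of Lemma 5.1

Put $z=\Pi v+(I-\Pi)v_+$, $Z=\|z\|$ and $V=\|v\|$. The equation becomes $v_+=z-(J_*z-h)/s$, and Assumption 2 gives $\|z-J_*z/s\|^2\le(1-\mu/s)Z^2$. Thus $\|v_+\|\le Z+\|h\|/\mu$, which yields $\|h\|\le\mu(Z+V)/20$. Consequently,

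$$\|\Pi v_+\|^2-\|\Pi v\|^2=\|v_+\|^2-Z^2\le-\frac\mu sZ^2+\frac{2Z\|h\|}s+\frac{\|h\|^2}{s^2}\le-\frac\mu s(0.845Z^2-0.055V^2),$$

$$\|v_+\|^2\le(1.05Z+0.05V)^2\le1.155Z^2+0.055V^2 .$$

Hence $\Psi(v_+)-\Psi(v)\le-\frac\mu s(0.55Z^2+0.18V^2)$. It remains to use $Z\ge\|\Pi v\|$ and $\mu\le s$. ∎

### B.2 Proof of Lemma 5.2

(a) Put $b=tR=\ln R/\sinh(\ln R)\le1$. On $|w|<R$ we have $\operatorname{Re}(w\psi_t'/\psi_t)=\operatorname{Re}(1+tw)>0$, so $\psi_t$ is starlike and univalent. Also $\psi_t(R)=\alpha$ and $\psi_t(-R)=-\beta$. It suffices to show that $\partial\Omega_t$ avoids the open disc with diameter $[-\beta,\alpha]$. For the point $\psi_t(Re^{i\varphi})$, $0\le\varphi\le\pi$, this amounts to

$$\frac{\sinh(b\cos\varphi)}{\sinh b}\ge\cos(\varphi+v),\qquad v=b\sin\varphi .$$

If $\varphi\ge\pi/2$, the left side is at least $\cos\varphi$ by convexity, and $\varphi\le\varphi+v\le\pi$. If $\varphi\le\pi/2$, the product formula for $\sinh$ bounds the left side below by

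$$\cos\varphi\prod_{m\ge1}\Big(1-\frac{v^2}{m^2\pi^2}\Big)=\cos\varphi\,\frac{\sin v}v\ge\cos\varphi\cos v\ge\cos(\varphi+v).$$

(b) The differential equation follows by differentiating $1/y$. With $f_j=\sum_{i>j}t^i/i!$, direct summation gives

$$y_t(\xi)=\frac{e^{t\xi}}{1-\sum_{j\ge1}f_j\xi^j},\qquad\sum_{j\ge1}f_jR^{2j}=1 .$$

So $y_t$ is analytic on $|\xi|<R^2$, and $c_m\ge R^{-2m}\nu_m$. Here $\nu_m$ is the probability that a renewal process with step law $\mathbb P(X=j)=f_jR^{2j}$ visits $m$.

Choose $j_0$, uniformly in $t$, with $\sum_{j>j_0}\mathbb P(X>j)\le\frac12$. Since $\sum_{j\le m}\nu_{m-j}\mathbb P(X>j)=1$, some $j\le j_0$ has $\nu_{m-j}\ge1/(2j_0+2)$. Therefore $\nu_m\ge\mathbb P(X=1)^{j_0}/(2j_0+2)$. ∎

### B.3 Proof of Lemma 5.3

Fix $k\le Tn$ and $w,w'\in W_k\setminus\{-1\}$. All estimates below are uniform in these choices. Primes denote the objects built from $w'$.

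**Step 1: a random characteristic.** Put $b=1+w$ and $\omega_0=w$, and define

$$Z_j=b(I+\omega_jQ_j)^{-1},\qquad m_j=\tau(Z_j),\qquad\omega_{j+1}=\omega_j\Big(1+\frac b{nm_j}\Big).$$

Then $Z_0=I$. Changing first $\omega_j$ and then $Q_j$, and using (2), we get

$$\tilde Z_j=\Big(I+\frac{bI-Z_j}{nm_j}\Big)^{-1}Z_j,\qquad Z_{j+1}=\tilde Z_j+U_j,\qquad U_j=\gamma_j(bI-\tilde Z_j)u_ju_j^\top\tilde Z_j, \tag{6}$$

where $\gamma_j=1/(u_j^\top\tilde Z_ju_j)$.

By Lemma 5.2(b), there is a constant $\bar y$ bounding $|y_t(w_1\bar w_2)|$ for $t\le k/n$ and $w_1,w_2\in W_k$. Stop both recursions at the first time $S$ when either violates

$$\|Z_j\|\le n^\epsilon,\qquad|m_j-1|\le\tfrac12,\qquad\|Z_j\|_\tau^2\le\bar y+1. \tag{7}$$

We also modify (6) by setting $\gamma_j=1/m_j$ whenever $|u_j^\top\tilde Z_ju_j-m_j|>n^{-1/2+3\epsilon}$. By Lemma A.1, w.o.p. this modification is never used before $S\wedge k$.

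For $j<S$ we now have $\gamma_j=1/m_j+O(n^{-1/2+3\epsilon})$ surely. For unit vectors $v,v'$, Cauchy–Schwarz gives $\mathbb E|v^*u||u^\top v'|\le1/n$. Hence $\mathbb E_j[\gamma_ju_ju_j^\top]=I/(nm_j)+O(n^{-3/2+3\epsilon})$ in norm. On the other hand,

$$\tilde Z_j=Z_j-\frac{(bI-Z_j)Z_j}{nm_j}+O(n^{-2+3\epsilon}).$$

The two drifts cancel, so

$$Z_{j+1}=Z_j+D_j+O(n^{-3/2+5\epsilon}),\qquad D_j=U_j-\mathbb E_jU_j. \tag{8}$$

Since $U_j$ has rank one and $\|\mathbb E_jU_j\|=O(n^{-1+2\epsilon})$, the trace norm of $D_j$ is $O(n^{2\epsilon})$.

**Step 2: traces.** By (8) and Azuma's inequality, w.o.p. $m_j=1+O(n^{-1/2+5\epsilon})$ for $j\le S\wedge k$.

Let $V_j=\tau(Z_jZ_j'^*)$. Its increment is $\tau(D_jZ_j'^*+Z_jD_j'^*+D_jD_j'^*)+O(n^{-3/2+7\epsilon})$, and this trace is $O(n^{-1+4\epsilon})$. The first two terms have conditional mean zero. For the third, we may replace $D_j,D_j'$ by $U_j,U_j'$ in the mean at a cost of $O(n^{-2+4\epsilon})$. We have

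$$\tau(U_jU_j'^*)=\frac{\gamma_j\bar\gamma_j'}n\,\big(u_j^\top\tilde Z_j\tilde Z_j'^*u_j\big)\big(u_j^\top(b'I-\tilde Z_j')^*(bI-\tilde Z_j)u_j\big).$$

By Lemma A.1, the two quadratic forms concentrate at $V_j$ and $V_j+b\bar b'-b\bar m_j'-\bar b'm_j$. Moreover, $b\bar b'-b-\bar b'=w\bar w'-1$. Azuma's inequality therefore gives, w.o.p. for $j\le S\wedge k$,

$$V_j=1+\frac1n\sum_{i<j}V_i(V_i+w\bar w'-1)+O(n^{-1/2+7\epsilon}).$$

The $V_i$ are bounded for $i<S$. By Lemma 5.2(b) and Gronwall's inequality,

$$V_j=y_{j/n}(w\bar w')+O(n^{-1/2+7\epsilon}). \tag{9}$$

The same argument applies to the pairs $(w,w)$ and $(w',w')$.

**Step 3: the spectral norm.** For $j<S$, Lemma A.1 and (7) give

$$\mathbb E_jD_j^*D_j\preceq\tfrac Cn\tilde Z_j^*\tilde Z_j,\qquad\mathbb E_jD_jD_j^*\preceq\tfrac Cn(bI-\tilde Z_j)(bI-\tilde Z_j)^*,\qquad\mathbb E_j\tau(|D_j|^p)\le\tfrac{C_p}n .$$

Lemma A.2 and (8) then yield

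$$[Z_{j\wedge S}]_p^2\le C_p+\frac{C_p}n\sum_{i<j}[Z_{i\wedge S}]_p^2 .$$

By Gronwall's inequality these moments are bounded. So $\mathbb P(\|Z_{j\wedge S}\|>n^\epsilon)\le C_pn^{1-p\epsilon}$ for every $p\ge2$.

Thus w.o.p. no condition in (7) fails up to time $k$, and $Z_k$ is the actual scaled resolvent. The estimate for $m_j$ gives $\psi_{k/n}(w)=\omega_k(1+b\zeta)$ with $\zeta=O(n^{-1/2+5\epsilon})$. Hence

$$Y_k(w)=\big(I+\zeta(bI-Z_k)\big)^{-1}Z_k=Z_k+O(n^{-1/2+7\epsilon}).$$

With (9), this proves both estimates at $w,w'$, with error $O(n^{-1/2+8\epsilon})$ in the second.

**Step 4: all parameters at once.** Apply the above with $\eta/2$ and $\bar R+1$, for all $k$, on an $n^{-10}$-net of the part of the enlarged disc where $|1+w|\ge n^{-3}$. At the net points, $\|(I+\psi_{k/n}(w)Q_k)^{-1}\|\le Cn^{3+\epsilon}$. A Neumann series extends invertibility and both estimates to that whole part.

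Suppose the disc $|1+w|<n^{-3}$ meets $W_k$. Then it lies inside the enlarged disc, and $R(k/n)\ge1+\eta/2$. So $k\le(1-\delta)n$ for a fixed $\delta>0$. The space $\mathcal S=\operatorname{span}(u_0,\dots,u_{k-1})$ reduces $Q_k$. On $\mathcal S^\perp$, the function $Y_k$ equals $(1+w)/(1+\psi_{k/n}(w))$, which is analytic by univalence.

Let $Q_kv=zv$ for a unit vector $v$ in the complexification of $\mathcal S$. Apply the $k$ projections to $v$ in turn. The squared displacements sum to $1-|z|^2\le2|1-z|$. After $P_i$ the vector is orthogonal to $u_i$, so $|u_i^\top v|^2\le2k|1-z|$ for every $i$. By Lemma A.1, $c_\delta^2\le2k^2|1-z|$, and hence $|1-z|\ge cn^{-2}$.

In the small disc, $\psi_{k/n}(w)=-1+O(n^{-3})$, so $Y_k$ has no pole there. The maximum principle, applied in $w$ and in $\bar w'$, extends both estimates. ∎

### B.4 Proof of Lemma 5.4

Let $Q$ be a matrix with $I+aQ$ invertible, and let $G=aQ(I+aQ)^{-1}$. The residues of

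$$p\Big(\frac a{a-\omega}\Big)(I+\omega Q)^{-1}\omega^{-1}$$

at $\omega=0$ and $\omega=a$ sum to $p(G)$. For a nonzero scalar $Q$ this follows from the residue theorem. It extends to matrices by diagonalization and continuity.

Substitute $\omega=\psi_t(w)$, and let $\phi$ be the sum of the principal parts at $0$ and $w_t$ of

$$p\Big(\frac a{a-\psi_t(w)}\Big)\frac{1+tw}{w(1+w)} .$$

Write $R=R(t)$, and take $\eta$ small enough that $w_t<R-2\eta$ on $\mathcal I$. Whenever $Y(w)=(1+w)(I+\psi_t(w)Q)^{-1}$ is analytic on $|w|\le R-\eta$, we obtain

$$p(G)=\frac1{2\pi i}\oint_{|w|=R-\eta}\phi(w)Y(w)\,dw. \tag{10}$$

Put $N_\pm=\max_{|w|=R\pm\eta}|\phi|$. Apply (10) to $Q_k$, and to the scalars $-1/\omega$ with $\omega\in\partial\Omega_t$. By Lemma 5.3, the left side of the claimed inequality is at most $C_\eta n^\epsilon N_-$.

Expand $\phi(w)=\sum_{m\ge0}\phi_mw^{-m-1}$ for $|w|>w_t$. By (10), Lemma 5.3, Lemma 5.2(b) and Cauchy–Schwarz,

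$$\|p(G_k)\|_\tau^2=\sum_mc_m(t)|\phi_m|^2+O(n^{-1/3}N_-^2)\ge c_\eta N_+^2-Cn^{-1/3}N_-^2 .$$

To compare $N_-$ with $N_+$, consider the Blaschke factor

$$\mathcal B(w)=\frac{(R+\eta)(w-w_t)}{(R+\eta)^2-w_tw}.$$

The function $w\phi(w)\mathcal B(w)^{\deg p}$ is analytic on $|w|\le R+\eta$, and $|\mathcal B|=1$ on the boundary. Since $R-w_t$ is bounded below on $\mathcal I$, we have $|\mathcal B|\ge e^{-C_0\eta}$ on $|w|=R-\eta$, with $C_0$ independent of small $\eta$. The maximum principle gives $N_-\le2n^{C_0\eta\Lambda}N_+$.

Fix $\eta$ with $C_0\eta\Lambda\le1/20$. Then $N_-\le Cn^{1/20}\|p(G_k)\|_\tau$ for large $n$, and the claim follows. ∎

### B.5 Proof of Lemma 5.5

Choose $\max_{\mathcal I}\rho_s<\theta_0<\theta_1<\theta$. For $|\lambda|\ge\theta_0$, the point $\omega=a-a/\lambda$ satisfies $|\omega-a|\le a/\theta_0$. By Lemma 5.2(a) and the definition of $\rho_s$, we have $\omega=\psi_t(w)$ with $|w|<R(t)$ and $w\ne-1$. By compactness, $w\in W_k$ and $|1+w|\ge c$ for suitable fixed $\eta$ and $\bar R$. Now

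$$(\lambda I-G_k)^{-1}=\lambda^{-1}(I+aQ_k)(I+\omega Q_k)^{-1}.$$

So Lemma 5.3 and Cauchy's formula give $\|G_k^l\|\le Cn^\epsilon\theta_0^l$ for all $l\ge0$.

Define $N_k(v)=\sum_{l\ge0}\theta_1^{-l}\|G_k^lv\|$. Then $\|v\|\le N_k(v)\le Cn^\epsilon\|v\|$ and $N_k(G_kv)\le\theta_1N_k(v)$. Telescope $G_{k+1}^l-G_k^l$, using $G_k-G_{k+1}=aH_{k+1}Q_ku_ku_k^\top H_k$. This gives

$$N_{k+1}(v)\le N_k(v)+Cn^{2\epsilon}\sum_{i\ge0}\theta_1^{-i}|u_k^\top H_kG_k^iv| .$$

Take $v=x_{k+1}$, which is $\mathcal F_k$-measurable. Use Lemma A.1 for $i\le n$ and the norm bound for $i>n$. W.o.p. the last term is at most $n^{-1/3}\|v\|$. Therefore

$$N_{k+1}(x_{k+1})\le(1+n^{-1/3})\theta_1N_k(x_k)\le\theta N_k(x_k),$$

and iteration proves the lemma. ∎

### B.6 Proof of Lemma 5.6

Enlarge $\mathcal I$ slightly, and fix $\theta<\theta'<\min_{\mathcal I}\hat\rho$. The curve $\{1-\omega/a:\omega\in\partial\Omega_t\}$ has diameter at least one and lies at distance $1/\hat\rho(t)$ from the origin. It therefore contains a continuum $E_t\subset\{|\zeta|\le1/\theta'\}$ whose diameter is bounded below on $\mathcal I$. Let $\varkappa$ be given by Lemma A.3 with $\gamma=1/\theta$ and $\gamma'=1/\theta'$. Choose $\Lambda$ with $\Lambda\ln(\theta'/\theta)>1+5/\varkappa$, and set $\ell=\lfloor\Lambda\ln n\rfloor$.

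We show that with probability tending to one, every $k\in n\mathcal I$ satisfies

$$r_{k+1+j}\ge\theta^jr_{k+1}\quad\text{for some }1\le j\le\ell. \tag{11}$$

The lemma then follows by chaining (11) until time $k'$ is reached or passed. The overshoot is at most $\ell$ steps, which costs a factor $e^{C\ln^2n}$ by the bound on $\|G_j\|$ in Lemma 5.5.

**Step 1: freezing the iteration matrix.** We may assume $r_{k+1}=1$. Write $G=G_k$, $t=k/n$ and $d_j=x_{k+j}-x_{k+j+1}$. The iteration says $x_{k+j+1}=aQ_{k+j}d_j$, and

$$Q_{k+j}d_j=Q_k\Big(d_j-\sum_{i=0}^{j-1}h_{ij}u_{k+i}\Big),\qquad h_{ij}=u_{k+i}^\top P_{k+i+1}\cdots P_{k+j-1}d_j .$$

Solving for $x_{k+j+1}$ gives $x_{k+j+1}=G\big(x_{k+j}-\sum_ih_{ij}u_{k+i}\big)$. Hence, exactly,

$$x_{k+\ell+1}=G^\ell x_{k+1}-\sum_{i=0}^{\ell-1}p_i(G)u_{k+i},\qquad p_i(\lambda)=\sum_{j=i+1}^\ell h_{ij}\lambda^{\ell+1-j}. \tag{12}$$

**Step 2: no cancellation.** Condition on $\mathcal F_k$, on the event that the inequality of Lemma 5.4 holds for this $k$. Then $\tau(p(G)^\top\tilde p(G))$ is an inner product on real polynomials of degree at most $\ell$. Let $f_0,\dots,f_\ell$ be an orthonormal basis, so that $\|f_m(G)\|\le n^{1/10}$.

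Consider the $O(\ln^2n)$ vectors $f_m(G)u_{k+i}$, together with the normalization of $G^\ell x_{k+1}$ if that vector is nonzero. By Lemma A.1, w.o.p. their Gram matrix is entrywise within $n^{-1/4}$ of the identity. Its least eigenvalue is thus at least $\frac14$. This covers all coefficients simultaneously, including those in (12), which depend on the directions. By Lemma 5.4,

$$r_{k+\ell+1}\ge\tfrac12\|p_0(G)\|_\tau\ge\tfrac12n^{-1/10}\max_{\zeta\in E_t}|p_0(1/\zeta)|. \tag{13}$$

**Step 3: the size of $p_0$.** Write $p_0(1/\zeta)=\zeta^{-\ell}g(\zeta)$, where $g(\zeta)=\sum_{j=1}^\ell h_{0j}\zeta^{j-1}$. By (2),

$$g(0)=u_k^\top H_{k+1}x_{k+1}=\frac{u_k^\top H_kx_{k+1}}{u_k^\top H_ku_k}.$$

Here $\|H_kx_{k+1}\|\ge1/s$ and $\|H_k\|\le Cn^\epsilon$. By Lemma A.1, $|g(0)|\ge n^{-4}$ except with probability $O(n^{-5/2})$. This permits a union bound over $k$.

Suppose (11) fails. Then $|h_{0j}|\le\|d_j\|\le(1+\theta)\theta^{j-1}$, so $|g|\le(1+\theta)\ell\le n$ on $|\zeta|\le1/\theta$. Lemma A.3 gives $\max_{E_t}|g|\ge n^{-5/\varkappa}$. By (13) and the choice of $\Lambda$, for large $n$,

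$$r_{k+\ell+1}\ge\tfrac12n^{-1/10-5/\varkappa}(\theta')^\ell>\theta^\ell .$$

This is (11) with $j=\ell$, a contradiction. ∎
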